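\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{How far can the treated be oversampled without introducing dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration estimator of \citet{Ballinari2024} fits the propensity score on undersampled data. This keeps the training set i.i.d., but leaves only $2\lambda N$ of $N$ observations when a share $\lambda\le 1/2$ is treated. We determine the largest training set with the same propensity score that any resampling scheme can produce. Up to a vanishing error in total variation, the output must be i.i.d.\ given its covariate density, which may depend on the data. We assume that input and output covariate densities on $[0,1]^d$ are bounded away from zero and infinity, that the log-odds are H\"older smooth of order $\alpha$, and that the expected number of treated diverges. For $\alpha\le d/2$, undersampling is asymptotically optimal. For $\alpha>d/2$, the optimal size has an explicit formula and is asymptotically at least $4\lambda(1-\lambda)N$, so that the training set can be doubled when treatment is rare. If no error in total variation is allowed, no scheme can add a single treated observation, for any $\alpha$.
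\end{abstract}

\noindent\textbf{JEL codes:} C14, C21, C52, C55

\section{Introduction}
Double machine learning (DML) estimators of the average treatment effect \citep{Chernozhukov2018} require an estimate of the propensity score, and machine learning (ML) methods often estimate it poorly when few units are treated. The CU-DML estimator of \citet{Ballinari2024} trains the ML method on all treated units and about as many randomly chosen controls. It then maps the fitted scores back to the original scale with the formula of \citet{Pozzolo2015}. If a share $\lambda$ of the $N$ units is treated, the training set has about $2\lambda N$ observations.

One could obtain a larger training set by oversampling the treated. In a footnote, \citet{Ballinari2024} sets this option aside because oversampled data are dependent, whereas the known guarantees for ML methods concern i.i.d.\ data. The objection applies to duplication and to interpolation methods such as SMOTE \citep{Chawla2002}, which need their own concentration theory \citep{Ahmad2025}. Undersampling has a cost as well. Already in logistic regression, keeping a bounded number of controls per treated unit inflates the variance \citep{Wang2020}. It is therefore natural to ask whether $2\lambda N$ is the best that can be done while keeping the data i.i.d.

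In this paper, we answer this question with sharp constants. We work with a covariate density on $[0,1]^d$ that is bounded away from zero and infinity, and with log-odds that are H\"older smooth of order $\alpha$. We allow any randomized scheme whose output is asymptotically indistinguishable from an i.i.d.\ sample with the undersampled propensity score. The covariate density of that sample may depend on the data, provided it too is bounded away from zero and infinity. If $\alpha\le d/2$, no scheme improves on $2\lambda N$ to first order. If $\alpha>d/2$, the optimal size jumps to
\[
4\lambda(1-\lambda)N+\frac{(1-2\lambda)^2}{\lambda(1-\lambda)}\,\Var[p(X)]\,N,
\]
where $p$ is the propensity score. A training set of this size retains all the Fisher information that the full sample has about the log-odds. The first term is the effective sample size used for case-control studies \citep{Willer2010}. Our results show when this number can be realized as an actual dataset. We also show that a vanishing error has to be tolerated for any gain to be possible.

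The closest work is on the information in additional observations \citep{LeCam1974} and on sample amplification \citep{Axelrod2020,Axelrod2024}. There the whole law of the output is prescribed, and in the nonparametric models studied only a vanishing fraction of new observations can be added. For example, $n$ draws from a Lipschitz density bounded away from zero can be extended by order $n^{5/6}$. We prescribe only the law of the treatment given the covariates, which is what calibration needs, and this makes a constant factor possible. The idea of changing the covariate law with the help of a pilot estimate appears in local case-control sampling \citep{Fithian2014}, which keeps the observed labels and in its basic form doubles the variance. From the theory of asymptotic equivalence we borrow the strategy of localizing with a pilot and coupling scores in small blocks. In particular, \citet{Grama1998} approximate binary regression on a regular univariate grid by a Gaussian experiment when $\alpha>1/2$. The thresholds $1/2$ and $d/2$ are familiar from that theory \citep{Brown1998,Reiss2008}. To our knowledge, neither a rebalancing scheme without loss of information nor the optimality of undersampling below the threshold has been established before.

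\section{Rebalancing the training set}
\subsection{Notation and model}
We observe i.i.d.\ pairs $(X_i,D_i)$, $i=1,\dots,N$, of covariates and binary treatments, with propensity score $p(x)=\Prob[D=1\mid X=x]$ and treated share $\lambda=\E[D]$.\footnote{As in CU-DML, the outcomes are not used to build the training set. Our impossibility results extend to schemes that use them, as long as the model allows outcomes that are independent of $(X,D)$.} Let $\gamma\in(0,1]$ be a given nonrandom undersampling rate, which may depend on $N$. The rate that balances the two groups is $\gamma=\lambda/(1-\lambda)$. Define
\begin{equation}\label{eq:defs}
u(x)=p(x)+\gamma(1-p(x)),\qquad p_S(x)=\frac{p(x)}{u(x)},\qquad w(x)=\frac{p(x)(1-p(x))}{p_S(x)(1-p_S(x))}=\frac{u(x)^2}{\gamma}.
\end{equation}
Undersampling keeps a unit with covariates $x$ with probability $u(x)$, and $p_S$ is the propensity score among the units it keeps. Write $\eta=\operatorname{logit}p_S$. The calibration formula is
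\begin{equation}\label{eq:calibration}
\operatorname{logit}p(x)=\log\gamma+\eta(x).
\end{equation}
An original observation at $x$ has Fisher information $p(x)(1-p(x))$ about $\eta(x)$. It is therefore worth $w(x)$ observations with propensity score $p_S$. Since $u\ge\gamma$, we have $w\ge u$.

Let $\ell=\lceil\alpha\rceil-1$. The H\"older norm $\norm{\eta}_{C^\alpha}$ is the maximum of the sup-norms of the derivatives of order at most $\ell$ and of the $(\alpha-\ell)$-H\"older constants of those of order $\ell$.

\begin{assumption}[Model]\label{assumption:model}
For fixed $d\ge1$, $\alpha>0$, $L>0$ and $B\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $X$ has an unknown density $f$ on $[0,1]^d$ with $1/B\le f\le B$.
\item The unknown log-odds satisfy $\norm{\eta}_{C^\alpha}\le L$.
\end{enumerate}
\end{assumption}

We denote the set of these distributions by $\mathcal P$ and put $m=N\gamma$. Uniformly over $\mathcal P$, the functions $p$, $u$ and $w$ are of order $\gamma$, and $p_S$, $1-p_S$ and $1-p$ are bounded away from zero. In particular, the expected number of treated is of order $m$.

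\subsection{Valid schemes}
A \emph{scheme} is a randomized map from the data to a finite sequence $O=(X_i',D_i')_{i\le M}$ in $[0,1]^d\times\{0,1\}$. It may drop, repeat, relabel or invent observations. It may depend on $N$, $\gamma$ and the constants of Assumption~\ref{assumption:model}.

\begin{definition}[Validity]\label{def:valid}
Fix $B'\ge1$. A law of $O$ is \emph{ideal} for $P\in\mathcal P$ if it can be generated in two stages. First, an integer $M$ and a density $g$ with $1/B'\le g\le B'$ are drawn in an arbitrary way. Then $M$ i.i.d.\ pairs are drawn with $X'\sim g$ and $\Prob[D'=1\mid X']=p_S(X')$.

The \emph{error} of a scheme is the supremum over $P\in\mathcal P$ of the total variation distance from the law of $O$ to the set of ideal laws. The scheme is \emph{valid} if its error tends to zero for some fixed $B'$. It is \emph{exact} if the law of $O$ is ideal for every $P\in\mathcal P$.
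\end{definition}

Validity means that the output cannot be told apart from an ideal sample, even by a test that knows $p_S$. Undersampling is exact, with $g\propto uf$ and $\E[M]=N\,\E[u(X)]$.

\subsection{Relabelling scheme}
Our scheme chooses the training units without looking at their treatment status and gives them new labels. Roughly speaking, a small cube receives more treated labels when it contains more treated units than a pilot estimate predicts.

For a cube, let $\phi(x)\in\mathbb R^q$ be a basis of the polynomials of degree at most $\ell$ that is orthonormal under the uniform law on that cube. We obtain it by rescaling a fixed basis on $[0,1]^d$, so $|\phi|$ is bounded by a constant. For a fixed $\epsilon\in(0,1/5)$, the scheme proceeds as follows.

\begin{enumerate}[label=\textsc{Step} \arabic*,leftmargin=*]
\item Use the first $N_0=\lfloor\epsilon N\rfloor$ observations to compute the piecewise polynomial pilot $\widehat\eta$ of Lemma~\ref{lemma:pilot}. Define $\widehat p$, $\widehat p_S$ and $\widehat w$ from $\widehat\eta$ through \eqref{eq:defs} and \eqref{eq:calibration}.
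\item Select each unit $i>N_0$ independently with probability $\pi(X_i)=(1-\epsilon)^3\min\{1,\widehat w(X_i)\}$. Call the selected covariates $X_1',\dots,X_M'$.
\item Divide $[0,1]^d$ into $k$ equal dyadic cubes, with $\nu:=m/k$ of order $\log^3m$. \textbf{For} each cube \textbf{do}:
\begin{enumerate}[label=(\alph*)]
\item Let $I$ index the $X_i$, $i>N_0$, in the cube, and let $J$ index the $X_i'$ in the cube. Let $U=(U_i)_{i\in I}$ have independent Bernoulli$(\widehat p(X_i))$ entries, and let $U'=(U_i')_{i\in J}$ have independent Bernoulli$(\widehat p_S(X_i'))$ entries. Define the scores
\[
W=\frac1{\sqrt\nu}\sum_{i\in I}\phi(X_i)\big(U_i-\widehat p(X_i)\big),\qquad W'=\frac1{\sqrt\nu}\sum_{i\in J}\phi(X_i')\big(U_i'-\widehat p_S(X_i')\big).
\]
\item Find a joint law of $(U,U')$ with these marginals that minimizes $\E\big|\E[W\mid U']-W'\big|^4$. This is a finite-dimensional convex program. Take the solution of least Euclidean norm.
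\item Draw $(D_i')_{i\in J}$ from the conditional law of $U'$ given $U=(D_i)_{i\in I}$, independently across cubes.
\end{enumerate}
\item Return $(X_i',D_i')_{i\le M}$.
\end{enumerate}

The minimum in Step 2 reflects that each unit is used at most once. We have $w(x)\le1$ whenever the treatment odds at $x$ are at most $\sqrt\gamma$, which holds throughout $\mathcal P$ if $\gamma\le e^{-2L}$. To cover the remaining cases, we also consider a \emph{synthetic variant} that replaces Step 2 by the following step, where $R$ is a large fixed integer.

\begin{enumerate}[label=\textsc{Step} $2'$,leftmargin=*]
\item Divide each cube of Step 3 into $R^d$ equal subcubes and let $\pi=(1-\epsilon)^3\widehat w$. For each $i>N_0$, draw a Poisson$(\pi(X_i))$ number of points uniformly from the subcube containing $X_i$. List all points in random order as $X_1',\dots,X_M'$.
\end{enumerate}

\subsection{Asymptotic results}
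The treated share may be fixed or may tend to zero at any rate, subject to the following condition.

\begin{assumption}[Number of treated]\label{assumption:treated}
$m=N\gamma\to\infty$ as $N\to\infty$.
\end{assumption}

\begin{theorem}\label{theorem:scheme}
Let Assumptions \ref{assumption:model} and \ref{assumption:treated} hold with $\alpha>d/2$. The relabelling scheme and its synthetic variant, with $R$ large enough, are valid. Their errors are
\[
O\Big(m^{-\frac{2\alpha-d}{4\alpha+2d}}\log^{4}m\Big).
\]
With probability tending to one uniformly over $\mathcal P$, the relabelling scheme has $M\ge(1-5\epsilon)N\,\E[\min\{1,w(X)\}]$ and the synthetic variant has $M\ge(1-5\epsilon)N\,\E[w(X)]$.
\end{theorem}

The next theorem shows that neither the size nor the smoothness requirement can be improved.

\begin{theorem}\label{theorem:converse}
Let Assumptions \ref{assumption:model} and \ref{assumption:treated} hold, and define
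\[
M^*(P)=\begin{cases}N\,\E[w(X)]&\text{if }\alpha>d/2,\\ N\,\E[u(X)]&\text{if }\alpha\le d/2.\end{cases}
\]
For every valid scheme, every $\epsilon>0$ and every $L'<L$,
\[
\sup_{P\in\mathcal P:\ \norm{\eta}_{C^\alpha}\le L'}\Prob_P\big[M\ge(1+\epsilon)M^*(P)\big]\longrightarrow0 .
\]
\end{theorem}

Hence $M^*(P)$ is the optimal size to first order. The bound holds at every distribution in the interior of the H\"older ball, so a valid scheme cannot exceed it even when the true propensity score happens to be constant. Our last result is for finite samples. It shows that the gain in Theorem~\ref{theorem:scheme} requires a nonzero error.

\begin{theorem}\label{theorem:exact}
Let Assumption \ref{assumption:model} hold with any $\alpha>0$, and let $P\in\mathcal P$ have $\norm{\eta}_{C^\alpha}<L$. For every exact scheme, the multiset $\{X_i':D_i'=1\}$ is almost surely contained in $\{X_i:D_i=1\}$, and $\E[M]\le N\,\E[u(X)]$.
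\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The threshold has a simple explanation. Neighbouring treated units are about $m^{-1/d}$ apart, and below this scale the log-odds can fluctuate by order $m^{-\alpha/d}$. Real treated units lie slightly more often on the peaks of these fluctuations, and a scheme has no further information with which to place additional ones. A test that knows $\eta$ detects the difference when $m^{-\alpha/d}$ is at least of order $m^{-1/2}$.

\section{Implications for the calibration estimator}
A valid scheme can replace the undersampling step of CU-DML within each training fold. The calibration formula \eqref{eq:calibration} stays the same, because the target $p_S$ does. Suppose that on i.i.d.\ samples of size $n$, an ML method has error at most $r(n)$ with probability tending to one, uniformly over the densities in Definition~\ref{def:valid}. By Theorem~\ref{theorem:scheme}, its error on the relabelled data is then at most $r(M)$ with probability tending to one. No analysis of the method under dependence is needed. The gain concerns the propensity score. The asymptotic variance of CU-DML is already efficient.

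At the balancing rate $\gamma=\lambda/(1-\lambda)$, the identity $u=\gamma+(1-\gamma)p$ gives
\[
\E[u(X)]=2\lambda,\qquad \E[w(X)]=4\lambda(1-\lambda)+\frac{(1-2\lambda)^2}{\lambda(1-\lambda)}\Var[p(X)].
\]
Table~\ref{tab:sizes} evaluates these formulas at the treated shares considered by \citet{Ballinari2024}. With the 20 covariates of his synthetic design, a gain over a full H\"older class requires $\alpha>10$. If the log-odds are only known to be Lipschitz, undersampling is optimal for every $d\ge2$.

\begin{table}[ht]
\centering
\caption{Optimal size $M^*(P)$ of the training set, as a share of $N$}\label{tab:sizes}
\begin{tabular}{lccc}
\toprule
&$\lambda=2.5\%$&$\lambda=5\%$&$\lambda=10\%$\\
\midrule
$\alpha\le d/2$&$5\%$&$10\%$&$20\%$\\
$\alpha>d/2$&$\ge9.75\%$&$\ge19\%$&$\ge36\%$\\
\bottomrule
\end{tabular}

\smallskip
{\small\textsc{Note}: The entries are values of the asymptotic formulas, not simulation results.}
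\end{table}

\section{Conclusion}
We have found the largest training set that can replace the undersampled one in CU-DML, in a H\"older model with covariate densities bounded away from zero and infinity. Undersampling is optimal among exact schemes, and it is asymptotically optimal among valid schemes when $\alpha\le d/2$. When $\alpha>d/2$, the balanced training set can asymptotically be enlarged by a factor of at least $2(1-\lambda)$, up to the point where it holds all the information of the full sample about the log-odds.

Our scheme is meant to establish this limit. It uses the smoothness constants, its convex programs are large, and we make no claim about its performance in small samples. A fast version, and the corresponding thresholds for sparse or additive propensity models, remain open.

\begin{thebibliography}{99}
\bibitem[Ahmad et~al.(2025)]{Ahmad2025} Ahmad, T., M.~M. Kalan, F.~Portier, and G.~Stupfler (2025): ``Concentration and excess risk bounds for imbalanced classification with synthetic oversampling,'' arXiv:2510.20472.
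\bibitem[Axelrod et~al.(2020)]{Axelrod2020} Axelrod, B., S.~Garg, V.~Sharan, and G.~Valiant (2020): ``Sample amplification: Increasing dataset size even when learning is impossible,'' \emph{International Conference on Machine Learning}.
\bibitem[Axelrod et~al.(2024)]{Axelrod2024} Axelrod, B., S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant (2024): ``On the statistical complexity of sample amplification,'' \emph{Annals of Statistics}, 52.
\bibitem[Ballinari(2024)]{Ballinari2024} Ballinari, D. (2024): ``Calibrating doubly-robust estimators with unbalanced treatment assignment,'' working paper, arXiv.
\bibitem[Berthet and Mason(2006)]{Berthet2006} Berthet, P. and D.~M. Mason (2006): ``Revisiting two strong approximation results of Dudley and Philipp,'' in \emph{High Dimensional Probability}, IMS Lecture Notes 51, 155--172.
\bibitem[Brown and Zhang(1998)]{Brown1998} Brown, L.~D. and C.-H. Zhang (1998): ``Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2,'' \emph{Annals of Statistics}, 26, 279--287.
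\bibitem[Chawla et~al.(2002)]{Chawla2002} Chawla, N.~V., K.~W. Bowyer, L.~O. Hall, and W.~P. Kegelmeyer (2002): ``SMOTE: Synthetic minority over-sampling technique,'' \emph{Journal of Artificial Intelligence Research}, 16, 321--357.
\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018} Chernozhukov, V., D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21, C1--C68.
\bibitem[Dal~Pozzolo et~al.(2015)]{Pozzolo2015} Dal~Pozzolo, A., O.~Caelen, R.~A. Johnson, and G.~Bontempi (2015): ``Calibrating probability with undersampling for unbalanced classification,'' \emph{IEEE Symposium Series on Computational Intelligence}, 159--166.
\bibitem[Fithian and Hastie(2014)]{Fithian2014} Fithian, W. and T.~Hastie (2014): ``Local case-control sampling: Efficient subsampling in imbalanced data sets,'' \emph{Annals of Statistics}, 42, 1693--1724.
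\bibitem[Grama and Nussbaum(1998)]{Grama1998} Grama, I. and M.~Nussbaum (1998): ``Asymptotic equivalence for nonparametric generalized linear models,'' \emph{Probability Theory and Related Fields}, 111, 167--214.
\bibitem[Le~Cam(1974)]{LeCam1974} Le~Cam, L. (1974): ``On the information contained in additional observations,'' \emph{Annals of Statistics}, 2, 630--649.
\bibitem[Rei{\ss}(2008)]{Reiss2008} Rei{\ss}, M. (2008): ``Asymptotic equivalence for nonparametric regression with multivariate and random design,'' \emph{Annals of Statistics}, 36, 1957--1982.
\bibitem[Wang(2020)]{Wang2020} Wang, H. (2020): ``Logistic regression for massive data with rare events,'' \emph{International Conference on Machine Learning}, arXiv:2006.00683.
\bibitem[Willer et~al.(2010)]{Willer2010} Willer, C.~J., Y.~Li, and G.~R. Abecasis (2010): ``METAL: Fast and efficient meta-analysis of genomewide association scans,'' \emph{Bioinformatics}, 26, 2190--2191.
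\bibitem[Zaitsev(1987)]{Zaitsev1987} Zaitsev, A.~Yu. (1987): ``On the Gaussian approximation of convolutions under multidimensional analogues of S.~N. Bernstein's inequality conditions,'' \emph{Probability Theory and Related Fields}, 74, 535--566.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{app:proofs}
\renewcommand{\theequation}{\thesection\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{\thesection\arabic{lemma}}

The positive constants $c$ and $C$ may change from line to line and never depend on $N$, $\gamma$ or $P$. We write $|\cdot|$ for the Euclidean norm and $\norm{Z}_r=(\E|Z|^r)^{1/r}$. Except in the proof of Theorem~\ref{theorem:exact}, $m$ is taken sufficiently large.

We use the following result of \citet{Zaitsev1987}, in the coupling form given by \citet{Berthet2006}. Let $W$ be a sum of independent centred vectors in $\mathbb R^q$, each of norm at most $\tau$, and let $\delta>0$. Then $W$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that
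\begin{equation}\label{eq:zaitsev}
\Prob[|W-G|>\delta]\le C_q\exp(-c_q\delta/\tau),
\end{equation}
where $c_q$ and $C_q$ depend only on $q$.

\begin{lemma}\label{lemma:pilot}
Let $\rho=m^{-\alpha/(2\alpha+d)}\log m$. From the first $N_0$ observations one can construct an estimator $\widehat\eta$ that is bounded by $L+1$ and is a polynomial of degree at most $\ell$ on each cube of Step 3, such that $\Prob[\norm{\widehat\eta-\eta}_\infty>\rho]\le C/m$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:pilot}]
Divide $[0,1]^d$ into $k_0\asymp m^{d/(2\alpha+d)}$ equal dyadic cubes. The partition of Step 3 refines this one. On such a cube $A$, take a $1/m$-net in sup-norm of the polynomials of degree at most $\ell$ that are bounded by $L+1$. The net can be chosen with at most $Cm^q$ elements. Let $\widehat\eta$ on $A$ be an element $h$ of the net that minimizes the norm of
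\[
\Psi_N(h)=\frac{k_0}{N_0\gamma}\sum_{i\le N_0}\one\{X_i\in A\}\phi(X_i)\big(D_ie^{-h(X_i)}-\gamma(1-D_i)\big).
\]
By \eqref{eq:calibration}, its expectation is $\Psi(h)=k_0\int_A\phi\,(1-p)(e^{\eta-h}-1)f$. The summands are bounded by $Ck_0/m$, and their variances add up to at most $Ck_0/m$. By Bernstein's inequality and a union bound, with probability at least $1-C/m$ we have $|\Psi_N(h)-\Psi(h)|\le C\rho_0$ for all cubes and all $h$ in their nets. Here $\rho_0=\sqrt{k_0\log m/m}$.

By Taylor's theorem, the net contains an $h_0$ with $|h_0-\eta|\le Ck_0^{-\alpha/d}+1/m\le C\rho_0$ on $A$. Hence $|\Psi(h_0)|\le C\rho_0$, and the definition of $\widehat\eta$ gives $|\Psi(\widehat\eta)|\le C\rho_0$. Write $h_0-\widehat\eta=v^\top\phi$. Then
\[
C\rho_0|v|\ge v^\top\big(\Psi(\widehat\eta)-\Psi(h_0)\big)=k_0\int_A(h_0-\widehat\eta)(e^{-\widehat\eta}-e^{-h_0})e^\eta(1-p)f\ge c|v|^2 .
\]
Therefore $|\widehat\eta-\eta|\le C\rho_0\le\rho$ on $A$.
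\end{proof}

\begin{lemma}\label{lemma:coupling}
Let $U$ and $U'$ take finitely many values. Suppose that $W=W(U)$ and $W'=W'(U')$ are each a sum of independent centred vectors in $\mathbb R^q$ of norm at most $\tau\le1$. Suppose that their covariance matrices satisfy
\begin{equation}\label{eq:order}
c_0I_q\preceq\Sigma\preceq c_0^{-1}I_q,\qquad \Sigma'\preceq(1-\epsilon)^2\Sigma .
\end{equation}
Then there is a coupling of $U$ and $U'$ with $\norm{\E[W\mid U']-W'}_4\le Ce^{-c/\tau}$, where $c$ and $C$ depend only on $q$, $c_0$ and $\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:coupling}]
We construct one coupling whose error is almost always small, and cancel that error with a second coupling. By Bernstein's inequality, each moment of $W$ and $W'$ is bounded by a constant. We can therefore choose a constant $b$ such that $\Gamma=\E[WW^\top\one\{|W|\le b\}]\succeq(c_0/2)I_q$. Put
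\[
\zeta=\Gamma^{-1}\big(W\one\{|W|\le b\}-\E[W\one\{|W|\le b\}]\big).
\]
Then $\E[\zeta]=0$, $\E[W\zeta^\top]=I_q$ and $|\zeta|\le b_1:=4b/c_0$. Let $\delta=\epsilon/(4b_1)$.

For the first coupling, draw $U'$. Draw a Gaussian vector $G'$ coupled to $W'/(1-\epsilon)$ as in \eqref{eq:zaitsev}. Add an independent centred Gaussian vector with covariance $\Sigma-\Sigma'/(1-\epsilon)^2$ to obtain $G\sim\mathcal N(0,\Sigma)$. Finally, draw $W$ given $G$ as in \eqref{eq:zaitsev}, and $U$ given $W$. Since $\E[G\mid U']=\E[G'\mid U']$, we have
\[
\E[W\mid U']=\frac{W'}{1-\epsilon}+r(U'),\qquad r(U')=\E[Z\mid U'],\qquad Z=(W-G)+\Big(G'-\frac{W'}{1-\epsilon}\Big).
\]
Here $\E[Z]=0$, $\norm Z_8\le C$ and $\Prob[|Z|>2\delta]\le Ce^{-c/\tau}$. Define
\[
r_0(U')=\E[Z\one\{|Z|\le2\delta\}\mid U']-\E[Z\one\{|Z|\le2\delta\}].
\]
Then $\E[r_0]=0$, $|r_0|\le4\delta$ and $\norm{r-r_0}_4\le2\norm Z_8\,\Prob[|Z|>2\delta]^{1/8}\le Ce^{-c/\tau}$.

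The second coupling has density $1-\frac{1-\epsilon}{\epsilon}\zeta(U)^\top r_0(U')$ with respect to the product of the marginals. This density is nonnegative by the choice of $\delta$. It preserves both marginals because $\zeta$ and $r_0$ are centred. Under it, $\E[W\mid U']=-\frac{1-\epsilon}{\epsilon}r_0(U')$. Mixing the two couplings with weights $1-\epsilon$ and $\epsilon$ gives $\E[W\mid U']=W'+(1-\epsilon)(r-r_0)$.
\end{proof}

\begin{lemma}\label{lemma:sums}
Divide $[0,1]^d$ into $k\to\infty$ equal cubes, and let $\psi_j$ be supported on cube $j$ with $|\psi_j|\le C$. Let $(X_i,U_i)_{i\le n}$ be i.i.d., where $X_i$ has density at most $C$ and $U_i$ is binary. Suppose that $\Prob[U_i=1\mid X_i]=h(X_i)(1+O(m^{-1/2}))$ uniformly, for a function $0\le h\le1$ with $n\norm h_\infty\le Cm$. Put $W_j=\sum_i\psi_j(X_i)(U_i-h(X_i))$. Then, uniformly over such laws,
\[
\sum_jW_j^2=\sum_{i,j}\psi_j(X_i)^2h(X_i)(1-h(X_i))+o_p(m),\qquad\max_j|W_j|=o_p(\sqrt m).
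\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:sums}]
Let $\nu_j$ be the sum of $h(X_i)$ over the points in cube $j$. Then $\sum_j\nu_j\le Cm$ and $\E\sum_j\nu_j^2\le C(m+m^2/k)=o(m^2)$. Given the covariates, the $W_j$ are independent. Their means are $O(\nu_j/\sqrt m)$, their variances are $\sum_i\psi_j(X_i)^2h(X_i)(1-h(X_i))+O(\nu_j/\sqrt m)$, and their fourth moments are at most $C(\nu_j+\nu_j^2)$. The conditional mean of $\sum_jW_j^2$ thus differs from the stated sum by $O(\sqrt m+\sum_j\nu_j^2/m)=o_p(m)$. Moreover $\E\sum_jW_j^4=o(m^2)$. This bounds both the expected conditional variance of $\sum_jW_j^2$ and $\E\max_jW_j^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:scheme}]
\emph{The covariates.} Under Step 2, given the pilot and $M$, the $X_i'$ are i.i.d.\ with density proportional to $\pi f$. This density is bounded away from zero and infinity because $\pi\asymp\gamma$. Under Step $2'$, given the pilot and the original covariates, the $X_i'$ form a Poisson process whose intensity is constant on subcubes. The mass of a subcube is the sum of $\pi(X_i)$ over its units. By Bernstein's inequality, with probability at least $1-C/m$ all these masses lie in $[c\nu R^{-d},C\nu R^{-d}]$, with constants in this interval that do not depend on $R$. On this event, given $M$, the $X_i'$ are again i.i.d.\ with a density bounded away from zero and infinity.

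In both cases, given the pilot, $M$ has mean $(N-N_0)\int\pi f$ and variance $O(m)$. On the event $\norm{\widehat\eta-\eta}_\infty\le\rho$ we have $\widehat w/w=1+O(\rho)$. Since $(1-\epsilon)^4\ge1-4\epsilon$, Chebyshev's inequality gives the claims about $M$. It also gives $M\le Cm$ with probability at least $1-C/m$.

\emph{The covariances.} In a cube of Step 3, the covariance matrices of $W$ and $W'$ are
\[
\Sigma=\frac1\nu\sum_{i\in I}\big(\widehat p(1-\widehat p)\phi\phi^\top\big)(X_i),\qquad \Sigma'=\frac1\nu\sum_{i\in J}\big(\widehat p_S(1-\widehat p_S)\phi\phi^\top\big)(X_i').
\]
Condition on the pilot. Then $cI_q\preceq\E[\Sigma]\preceq CI_q$. Under Step 2, the definition of $\widehat w$ gives $\E[\Sigma']\preceq(1-\epsilon)^3\E[\Sigma]$. Each entry of either matrix is a sum of independent terms bounded by $C/\nu$, with total variance at most $C/\nu$. For any fixed $\delta>0$, it is therefore within $\delta$ of its mean except with probability $Ce^{-c\nu}$. Since $k\le m$ and $\nu\asymp\log^3m$, \eqref{eq:order} holds in all cubes with probability at least $1-C/m$.

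Under Step $2'$, the function $\widehat p_S(1-\widehat p_S)\phi\phi^\top$ varies by at most $C/R$ over a subcube, because $\widehat\eta$ and $\phi$ are bounded polynomials of fixed degree on the cube. On the above event for the masses, the mean of $\Sigma'$ given the original covariates is thus $(1-\epsilon)^3\Sigma+O(1/R)$. For $R$ large enough, Bernstein's inequality for Poisson sums gives \eqref{eq:order} in the same way.

\emph{The labels.} Condition on the pilot, all covariates $X_i$ and all $X_i'$, and suppose that the events above occur. The $D_i$ with $i>N_0$ are still independent Bernoulli$(p(X_i))$. It remains to bound the distance between the law of $(D_i')_{i\le M}$ and that of independent Bernoulli$(p_S(X_i'))$ labels. We use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and its square root bounds the total variation distance.

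Let $\bar\eta$ be the Taylor polynomial of $\eta$ of degree $\ell$ on each cube, so that $\norm{\bar\eta-\eta}_\infty\le Ck^{-\alpha/d}$. Changing the logit of a Bernoulli$(z)$ law by $\delta\in[-1,1]$ costs at most $Cz\delta^2$ in squared Hellinger distance. Replacing $\eta$ by $\bar\eta$ therefore changes the law of the input labels, and the target law of the output labels, by at most
\begin{equation}\label{eq:taylor}
C\sqrt m\,k^{-\alpha/d}
\end{equation}
in total variation. The scheme cannot increase the first of these distances. We may thus assume that the log-odds are $\bar\eta$.

On a given cube, write $\bar\eta-\widehat\eta=v^\top\phi/\sqrt\nu$, where $|v|\le2\sqrt\nu\rho\le1$. By \eqref{eq:calibration}, the likelihood ratios of the input law and of the target law with respect to their pilot versions are
\[
\mathcal L=\frac{e^{v^\top W}}{\E[e^{v^\top W}]},\qquad\mathcal L'=\frac{e^{v^\top W'}}{\E[e^{v^\top W'}]},
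\]
with the same $v$. Here and below, expectations refer to the coupling of Step 3. The labels produced by the scheme have likelihood ratio $\E[\mathcal L\mid U']$.

The vectors $W$ and $W'$ are centred, with bounded summands and bounded covariance. Their exponential moments of any fixed order are therefore bounded, and Taylor expansion gives
\[
\norm{\mathcal L-1-v^\top W}_4+\norm{\mathcal L'-1-v^\top W'}_4\le C|v|^2,\qquad\norm{1/\mathcal L'}_2\le C.
\]
The coupling of Step 3 is at least as accurate as that of Lemma~\ref{lemma:coupling} with $\tau=C/\sqrt\nu$. Hence $\norm{\E[\mathcal L\mid U']-\mathcal L'}_4\le C(|v|^2+e^{-c\sqrt\nu})$. The squared Hellinger distance in the cube is at most
\[
\E\left[\frac{(\E[\mathcal L\mid U']-\mathcal L')^2}{\mathcal L'}\right]\le\norm{\E[\mathcal L\mid U']-\mathcal L'}_4^2\,\norm{1/\mathcal L'}_2\le C\big(\nu^2\rho^4+e^{-c\sqrt\nu}\big).
\]
The cubes are independent, and the sum of these bounds is at most
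\[
C\big(m\nu\rho^4+me^{-c\sqrt\nu}\big)\le Cm^{-\frac{2\alpha-d}{2\alpha+d}}\log^7m .
\]
For $\alpha>d/2$, the square root of the right-hand side dominates both \eqref{eq:taylor} and the probability $C/m$ of the excluded events. This proves the error bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:converse}]
We hide random signs in the log-odds. We then show that an ideal sample of excessive size is more strongly correlated with these signs than the output of a valid scheme can be.

Take $\epsilon\le1$ and any sequence $P_0\in\mathcal P$ whose log-odds $\eta_0$ satisfy $\norm{\eta_0}_{C^\alpha}\le L'$. The symbols $f,p,u,w$ and $s:=p_S$ refer to $P_0$. Put $M^*=M^*(P_0)$, so that $m\le M^*\le Cm$. Let $M_0=\lceil(1+\epsilon)M^*\rceil$ and $\mathcal E=\{M\ge M_0\}$. On $\mathcal E$, we use only the first $M_0$ output observations. We have to show that $\Prob_{P_0}[\mathcal E]\to0$.

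\emph{The perturbation.} Let $\kappa\in(0,1)$ be a small constant, chosen below. Let $\varphi:[0,1]^d\to[0,1]$ be smooth, compactly supported in the interior, and equal to one outside a set of volume $\kappa$. Divide $[0,1]^d$ into $k$ equal cubes and let $\varphi_j$ be the copy of $\varphi$ rescaled to cube $j$. Choose $k$ and a positive weight function $b$ as follows:
\[
\begin{array}{lll}
k=\lceil\log m\rceil^d,&b^{-2}=s(1-s),&\text{if }\alpha>d/2,\\[3pt]
k=\lceil(m/\kappa^2)^{1/d}\rceil^d,&b^{-2}=s(1-s)(1-p),&\text{if }\alpha\le d/2.
\end{array}
\]
Let $b_j,p_j,s_j$ be the values of $b,p,s$ at the centre of cube $j$. Since $k\to\infty$, the functions $p,1-p,s,1-s$ are constant on each cube up to a uniform factor $1+o(1)$. Set $\psi_j=b_j\varphi_j$ and, for $\xi\in\{-1,1\}^k$,
\[
\eta_\xi=\eta_0+a\sum_j\xi_j\psi_j,\qquad a=t/\sqrt m .
\]
We have $\norm{\eta_\xi-\eta_0}_{C^\alpha}\le C_\varphi ak^{\alpha/d}$, and $k^{\alpha/d}/\sqrt m$ is bounded in both cases. Once $\kappa$ is fixed, we can therefore fix $t\in(0,1]$ so that every $P_\xi=(f,\eta_\xi)$ belongs to $\mathcal P$.

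Draw $\xi$ uniformly, and let $\Prob$ be the joint law of $\xi$, the data from $P_\xi$ and the output. By validity, there is a law $\mathbb Q$ of $(\xi,O)$ within $o(1)$ of its $\Prob$-law, under which $O$ given $\xi$ is ideal for $P_\xi$. All statements about the output below are understood on $\mathcal E$. We verify them under $\mathbb Q$, conditionally on $(\xi,M,g)$, and they then hold under $\Prob$ as well. Define
\begin{gather*}
W_j=\sum_{i\le N}\psi_j(X_i)(D_i-p(X_i)),\qquad W_j'=\sum_{i\le M_0}\psi_j(X_i')(D_i'-s(X_i')),\\
V=\sum_{i\le M_0}\sum_j\psi_j(X_i')^2s(X_i')(1-s(X_i')),\qquad T=\sum_j\xi_jW_j'.
\end{gather*}
At most $B'\kappa M_0+o_p(m)$ output points lie where $\sum_j\varphi_j\ne1$. For small $\kappa$, we thus have $cm\le V\le Cm$ with probability tending to one. Lemma~\ref{lemma:sums}, applied to the input and to the output, gives
\begin{equation}\label{eq:typical}
\sum_jW_j^2=O_p(m),\qquad\sum_jW_j'^2=V+o_p(m),\qquad\max_j\big(|W_j|+|W_j'|\big)=o_p(\sqrt m).
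\end{equation}
We claim that for small $\kappa$, except on an event of vanishing probability,
\begin{equation}\label{eq:gap}
\sum_jW_jW_j'\le V-cm .
\end{equation}

\emph{Proof of \eqref{eq:gap} for $\alpha>d/2$.} Here $b^2p(1-p)=w$, so Lemma~\ref{lemma:sums} and Chebyshev's inequality give $\sum_jW_j^2\le M^*+o_p(m)$. Also $V\ge(1-B'\kappa)M_0-o_p(m)$. For small $\kappa$, this exceeds $(1+\epsilon/2)M^*$ with probability tending to one. By Cauchy--Schwarz, $\sum_jW_jW_j'\le V/\sqrt{1+\epsilon/2}+o_p(m)$.

\emph{Proof of \eqref{eq:gap} for $\alpha\le d/2$.} In this part, $C$ does not depend on $\kappa$. In cube $j$, let $N_j$ and $A_j$ count the input units and the treated among them. Let $M_j$ and $M_j^0$ count the output units and the controls among them. Up to factors $1+o(1)$,
\[
-b_jp_jN_j\le W_j\le b_j(1-p_j)A_j,\qquad-b_js_jM_j^0\le W_j'\le b_j(1-s_j)M_j .
\]
The product $W_jW_j'$ is positive only if the two signs agree. Therefore
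\begin{equation}\label{eq:product}
W_jW_j'\le(1+o(1))\left(\frac{A_jM_j}{s_j}+\frac{p_jN_jM_j^0}{(1-p_j)(1-s_j)}\right).
\end{equation}

We next show that cubes with several points contribute little. Suppose that i.i.d.\ units produce counts $n_j$ with $\E[n_j]\le z$ for all $j$. The number $\sum_jn_j(n_j-1)$ of ordered pairs sharing a cube has mean at most $kz^2$ and variance at most $Ck(z^2+z^3)$. If $z$ is bounded away from zero, this number is at most $2kz^2$ with probability tending to one. Apply this with $z=Cm/k$ to $A_j$ and $M_j$, and with $z=CN/k$ to $N_j$. With probability tending to one,
\[
\sum_j\Big(A_j(A_j-1)+M_j(M_j-1)+\gamma^2N_j(N_j-1)\Big)\le C\kappa^2m,\qquad\sum_j(A_j^2+M_j^2)\le Cm .
\]
Since $(n-1)_+^2\le n(n-1)$ for integers $n\ge0$, Cauchy--Schwarz gives
\[
\sum_jA_j(M_j-1)_++\gamma\sum_jM_j(N_j-1)_+\le C\kappa m .
\]
Insert $A_jM_j\le A_j+A_j(M_j-1)_+$ and $N_jM_j^0\le M_j^0+M_j(N_j-1)_+$ into \eqref{eq:product}. This yields
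\begin{align*}
\sum_jW_jW_j'&\le\sum_j\frac{A_j}{s_j}+\sum_j\frac{p_jM_j^0}{(1-p_j)(1-s_j)}+C\kappa m+o_p(m)\\
&=M^*+\sum_{i\le M_0}\frac{p(X_i')}{1-p(X_i')}+C\kappa m+o_p(m).
\end{align*}
The equality follows from Chebyshev's inequality and $p/s=u$. On the other hand, $b^2s(1-s)=1+p/(1-p)$, so
\[
V\ge M_0+\sum_{i\le M_0}\frac{p(X_i')}{1-p(X_i')}-C\kappa m-o_p(m).
\]
Since $M_0-M^*\ge\epsilon m$, \eqref{eq:gap} follows for small $\kappa$.

\emph{The test.} Under $\mathbb Q$, given $\xi$ and the output covariates, $T$ is a sum of independent bounded variables with mean $aV+O(a^2m)=aV+O(1)$ and variance $V(1+O(a))$. By the Berry--Esseen theorem,
\begin{equation}\label{eq:ideal}
\mathbb Q[\mathcal E,\ T>aV]=\tfrac12\mathbb Q[\mathcal E]+o(1).
\end{equation}

Under $\Prob$, condition instead on the input and the output. The output is independent of $\xi$ given the input, and the likelihood factorizes over cubes. The $\xi_j$ are therefore conditionally independent, with means $\widehat\xi_j=\tanh l_j$, where
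\[
l_j=\sum_{i\le N}\left(a\psi_j(X_i)D_i-\frac12\log\frac{1-p(X_i)+p(X_i)e^{a\psi_j(X_i)}}{1-p(X_i)+p(X_i)e^{-a\psi_j(X_i)}}\right).
\]
Taylor expansion gives $\sum_j|l_j-aW_j|\le Ca^3N\gamma=o(1)$. Together with \eqref{eq:typical} and $|\tanh z-z|\le|z|^3$, this implies $\max_j|\widehat\xi_j|=o_p(1)$ and $\sum_j(\widehat\xi_j-aW_j)^2=o_p(1)$. By \eqref{eq:gap}, the conditional mean of $T$ is
\[
\sum_j\widehat\xi_jW_j'=a\sum_jW_jW_j'+o_p(\sqrt m)\le aV-ct\sqrt m+o_p(\sqrt m).
\]
Its conditional variance is $V+o_p(m)$, and its summands are uniformly $o_p(\sqrt m)$. The Berry--Esseen theorem now gives a constant $c_1>0$ such that
\begin{equation}\label{eq:actual}
\Prob[\mathcal E,\ T>aV]\le\big(\tfrac12-c_1\big)\Prob[\mathcal E]+o(1).
\end{equation}
The events in \eqref{eq:ideal} and \eqref{eq:actual} depend only on $(\xi,O)$, so their probabilities under $\Prob$ and $\mathbb Q$ differ by $o(1)$. Hence $\Prob[\mathcal E]\to0$.

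Finally, the likelihood ratio of the sample under $P_0$ with respect to $P_\xi$ has second moment at most $(1+C\gamma a^2)^N\le e^C$ under $P_\xi$. By Cauchy--Schwarz, $\Prob_{P_0}[\mathcal E]^2\le e^C\,\Prob_{P_\xi}[\mathcal E]$ for every $\xi$. Averaging over $\xi$ shows that $\Prob_{P_0}[\mathcal E]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:exact}]
Let $h\ge0$ have finite $C^\alpha$ norm, and put
\[
H=\sum_{i\le N}h(X_i)D_i,\qquad H'=\sum_{i\le M}h(X_i')D_i'.
\]
For $t\in\mathbb R$, let $P_t$ have covariate density $f$ and log-odds $\eta+th$. It belongs to $\mathcal P$ when $|t|$ is small. The likelihood ratios of the input and of the output with respect to $P=P_0$ are
\[
\mathcal L_t=\frac{e^{tH}}{\prod_{i\le N}\big(1-p(X_i)+p(X_i)e^{th(X_i)}\big)},\qquad\mathcal L_t'(x',d')=\E[\mathcal L_t\mid O=(x',d')].
\]
We use one regular conditional distribution for all $t$. On the complex strip $|\operatorname{Im}t|\,\norm h_\infty<\pi/2$, each factor of the denominator has real part at least $1-p(X_i)\ge(1+e^L)^{-1}$. Thus $\mathcal L_t$ is holomorphic there and locally bounded, uniformly in the data. It follows that $\mathcal L_t'(x',d')$ is analytic in $t$ on the whole real line.

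For small $|t|$, exactness implies that under $P_t$, given the output covariates, the labels are independent with log-odds $\eta+th$. Every label vector has positive conditional probability. Hence, for almost every $x'$, every $d'$ and all small rational $t$,
\[
\mathcal L_t'(x',d')=\exp\Big(t\sum_ih(x_i')d_i'\Big)\mathcal L_t'(x',0).
\]
By analyticity, this identity holds for all real $t$. For $t\le0$ we have $e^{tH}\le\mathcal L_t\le(1+e^L)^N$, and so
\[
\E[e^{tH}\mid O]\le\mathcal L_t'(O)\le(1+e^L)^Ne^{tH'} .
\]
Thus $\E[e^{|t|(H'-H)}]$ stays bounded as $t\to-\infty$, which forces $H'\le H$ almost surely.

Apply this to all polynomials $h$ with rational coefficients that are positive on $[0,1]^d$. They form a countable dense subset of the nonnegative continuous functions. It follows that $\sum_iD_i'\delta_{X_i'}\le\sum_iD_i\delta_{X_i}$ as measures, almost surely, which is the first claim. For $h=1/p_S$ we have $\E[H']=\E[M]$ and $\E[H]=N\,\E[u(X)]$, which gives the second.
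\end{proof}

\end{document}
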